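\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\V{\mathcal{V}}
\def\I{\mathcal{I}}
\def\F{\mathcal{F}}
\def\B{\mathcal{B}}
\newcommand{\Cell}{\mathcal{C}}
\newcommand{\otheta}{\overline{\theta}_T}
\newcommand{\om}{\overline{m}}
\newcommand{\Hadj}{H_{\mathrm{Adjacent}}}
\newcommand{\Hc}{H_{\mathrm{Crowd}}}
\newcommand{\Hs}{\overline{H}_{\mathrm{Crowd}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On the Complexity of Non-Stationary Linear Best-Arm Identification\\ at Every Confidence Level}
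\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fixed-budget best-arm identification (BAI) in a linear bandit with $K$ arms in $\R^d$ and an adversarial sequence of parameters. Maynard-Zhang, Xiong, Jamieson and Fazel showed that the error exponent is governed by a complexity $\Hadj$ built from pairs of adjacent arms. Their bounds on the budget needed for error probability $\delta$ differ by the logarithm of the number of neighbors of the best arm, and we show that their lower bound and their algorithm can each be off by a factor of order $d$. We introduce a complexity $\Hc$, which measures how many different arms can be optimal within a small ball of parameters. For every arm set, every sufficiently small gap and every $\delta\le 1/8$, we prove that the minimax budget is of order $\Hc+\Hadj\log(1/\delta)$, up to a factor $O(\log(2+\min\{d,\log K\}))$ on the first term alone. The lower bound applies to all adaptive algorithms. The upper bound holds for every gap and is attained by \textsf{Crowd-BAI}, which knows neither the gap nor $\delta$.
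\end{abstract}

\section{Introduction}
In non-stationary linear BAI, a learner pulls arms from a finite set $\X\subset\R^d$ for $T$ rounds while the unknown parameter changes arbitrarily. It must then name the arm with the largest total reward. We ask how large $T$ must be, as a function of the geometry of $\X$, for the answer to be right with probability $1-\delta$.

\citet{mz} answered this question in the limit $\delta\to0$. They proved that the error probability is at least $\frac14\exp(-4T/\Hadj)$, and that their algorithm \textsf{Adjacent-BAI} errs with probability at most $|\I^{x_*}|\exp(-T/(36\Hadj))$, where $\I^{x_*}$ is the set of arms adjacent to the best arm. The prefactor can be exponential in $d$, or larger. At an ordinary confidence level, the two bounds can therefore leave the budget undetermined by a factor of $d$ or more.

Neither bound is correct in general. A lower bound built from two instances misses the cost of choosing among many plausible winners. A union bound over neighbors charges for arms that are optimal only at distant parameters. We show that the quantity to count is the number of arms that are optimal, with the required gap, somewhere in one small ball of parameters. We call this \emph{crowding}. Adjacency describes crowds of size two.

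\paragraph{Our contributions.}
\begin{itemize}
\item \textbf{Crowding and non-stationary BAI.} Theorem~\ref{thm:main} determines the minimax budget of every arm set at small gaps, for all $\delta\le1/8$. The remaining factor is at most of order $\log d$ and at most of order $\log\log K$, and it multiplies only the term that does not involve $\delta$.
\item \textbf{Stronger lower bound.} Theorem~\ref{thm:lower} gives one constraint on the budget for each crowd size $k$. Up to constants, the lower bound of \citet{mz} is the case $k=2$. Larger crowds improve it by a factor of order $d$ on some arm sets (Proposition~\ref{prop:spread}).
\item \textbf{Nearly matching upper bound.} Theorem~\ref{thm:upper} recovers the guarantee of \textsf{Adjacent-BAI} up to constants, without its assumption $T\ge d^2$. It also removes the prefactor $|\I^{x_*}|$ once $T$ passes a nearly necessary threshold. On some arm sets this saves a factor of order $d$ over the actual performance of \textsf{Adjacent-BAI} (Proposition~\ref{prop:pyramid}).
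\end{itemize}

\section{Related Work}
\paragraph{Best-arm identification in non-stationary environments.}
The model is due to \citet{abbasi} for multi-armed bandits and to \citet{xiong} for linear bandits. \citet{zhong} point out that the multi-armed bounds differ by a prefactor equal to the number of arms. The closest work is \citet{mz}. We use their observation that adjacent arms decide optimality. We also use their two-phase construction, which builds on \citet{abbasi}, and add a random offset to it.

\paragraph{Best-arm identification at moderate confidence.}
In stationary linear bandits, \citet{katz} replace union bounds by Gaussian widths. \citet{maiti} show that a Gaussian width characterizes $\varepsilon$-best-arm identification for fixed designs, and that adaptive sampling can do polynomially better. Lower bounds for non-adaptive multi-armed identification appear in \citet{jamieson}. Our problem differs in two ways: the lower bound must cover adaptive learners, and the promised gap makes the least-squares recommendation suboptimal.

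\paragraph{Testing and aggregation.}
Our final decision is a test among many convex hypotheses. \citet{gjn} assemble such tests from pairwise ones, at the cost of a logarithm of the number of hypotheses. Crowding is an analogue, for families of convex sets, of the local entropy of \citet{lecam} and \citet{birge}; see also \citet{neykov}. Our subroutine averages the forecasts of an exponential-weights scheme, as in \citet{yang}. It chooses each forecast so that the weighted bets cancel, an idea that goes back to \citet{blackwell}. It is also related to exploration by optimization \citep{lattimore,foster}.

\section{Preliminaries}
\paragraph{Notation.}
Logarithms are natural unless a base is shown. For $A\succ0$, write $\langle u,v\rangle_A=u^\top Av$, and let $\|\cdot\|_A$ and $\dist_A$ be the associated norm and distance. The arm set $\X$ has $K\ge2$ elements and spans $\R^d$. A design is a distribution $\lambda$ on $\X$, and $A(\lambda)=\sum_x\lambda_xxx^\top$. Let $\triangle^+$ be the set of designs with $A(\lambda)\succ0$.

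Let $\V$ be the set of vertices of $\mathrm{conv}(\X)$ and let $N=|\V|$. Two vertices are \emph{adjacent} if they span an edge. We write $\I$ for the set of adjacent pairs and $\I^x$ for the set of neighbors of $x$. For every $x\in\V$ \citep[Lemma 3.6]{ziegler},
\begin{equation}\label{eq:cone}
\X\subseteq x+\mathrm{cone}\{z-x:z\in\I^x\}.
\end{equation}

\section{BAI in Non-Stationary Linear Bandits}
An adversary chooses $\theta_1,\dots,\theta_T\in\R^d$ before play begins. In round $t$ the learner pulls $x_t\in\X$ and sees $r_t=x_t^\top\theta_t+\epsilon_t$. The noise variables are independent, centered and $1$-sub-Gaussian. With $\otheta=\frac1T\sum_t\theta_t$, the best arm is $x_*=\argmax_{x\in\X}x^\top\otheta$, and the \textbf{min-gap} is $\min_{x\in\V\setminus\{x_*\}}(x_*-x)^\top\otheta$. The learner outputs $\widehat x$ and errs if $\widehat x\ne x_*$.

We call an instance \textbf{bounded} if every $\theta_t$ lies in
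\[
\B:=\{\theta\in\R^d:|x^\top\theta|\le1\text{ for all }x\in\X\}.
\]
This holds under the assumption $\|x\|_2,\|\theta_t\|_2\le1$ of \citet{mz}. Note that $\|\theta\|_{A(\lambda)}\le1$ on $\B$. The \textbf{minimax budget} $T^*(\X,\Delta,\delta)$ is the least $T\ge2$ for which some algorithm errs with probability at most $\delta$ on every bounded instance with min-gap at least $\Delta$.

\subsection{Pairwise Complexity in Non-Stationary BAI}
The complexity of \citet{mz} is
\[
\Hadj(\X,\Delta):=\inf_{\lambda\in\triangle^+}\frac{\rho(\lambda)}{\Delta^2},
\qquad
\rho(\lambda):=\max_{(x,x')\in\I}\|x-x'\|^2_{A(\lambda)^{-1}}.
\]
In terms of budgets, their lower bound is $\frac14\Hadj\log\frac1{4\delta}$. Their upper bound is the larger of $d^2$ and $36\Hadj\log(\max_x|\I^x|/\delta)$.

\subsection{Crowding and Non-Stationary BAI}
\begin{definition}
For $x\in\V$ and $\Delta>0$, the \textbf{cell} of $x$ is the nonempty polyhedron
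\[
\Cell_x(\Delta):=\{\theta\in\R^d:(x-y)^\top\theta\ge\Delta\text{ for all }y\in\V\setminus\{x\}\}.
\]
For $\lambda\in\triangle^+$ and $2\le k\le N$, the \textbf{crowding radius} $R_k(\lambda,\Delta)$ is the smallest radius of a closed $\|\cdot\|_{A(\lambda)}$-ball that meets $k$ of these cells.
\end{definition}

An instance has best arm $x$ and min-gap at least $\Delta$ exactly when $\otheta\in\Cell_x(\Delta)$. The smallest radius is attained: for $k$ given cells, the feasible tuples of offsets from the center form a projection of a polyhedron, which is closed. The radius $R_k$ is nondecreasing in $k$ and proportional to $\Delta$. Averaging $\lambda$ with another design reduces $R_k^2$ by at most a factor of two.

\begin{lemma}[Crowding Lemma]\label{lem:geometry}
Fix $\lambda\in\triangle^+$, $\Delta>0$ and $x\in\V$.
\begin{enumerate}
\item[(i)] If $(x-z)^\top\theta\ge\Delta$ for all $z\in\I^x$, then $\theta\in\Cell_x(\Delta)$.
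\item[(ii)] $R_2=\Delta/\sqrt{\rho(\lambda)}$. If $\theta\in\Cell_x(\Delta)$ and $\|\theta'-\theta\|_{A(\lambda)}\le sR_2$ with $s<1$, then $\theta'\in\Cell_x((1-s)\Delta)$.
\item[(iii)] $R_k\ge(k^{1/d}-1)R_2$.
\end{enumerate}
\end{lemma}

Parts (i) and (ii) recast Lemmas 1 and 4 of \citet{mz}. They show that $\Hadj=\inf_\lambda R_2^{-2}$. Allowing crowds of all sizes leads to
\begin{equation}
\Hc(\X,\Delta):=\inf_{\lambda\in\triangle^+}\ \max_{2\le k\le N}\ \frac{\log k}{R_k(\lambda,\Delta)^2}.
\end{equation}

\begin{theorem}[Minimax budget]\label{thm:main}
There are universal constants $c_1,c_2>0$ with the following property. For every arm set $\X$ there is $\Delta_0(\X)>0$ such that, for all $0<\Delta\le\Delta_0(\X)$ and $0<\delta\le1/8$,
\[
c_1\Big(\Hc+\Hadj\log\frac1\delta\Big)\le T^*(\X,\Delta,\delta)\le c_2\Big(L\cdot\Hc+\Hadj\log\frac1\delta\Big),
\]
where
\[
L:=\log\Big(2+\frac{\min\{d,\log N\}}{\log(1/\delta)}\Big).
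\]
\end{theorem}

The threshold $\Delta_0$ does not depend on $\delta$, and serves only to make the hard instances bounded. Some restriction is needed, since no bounded instance has a gap above $2$. Theorem~\ref{thm:main} follows from the results of the next two sections. Its proof and that of Lemma~\ref{lem:geometry} are in Appendix~\ref{app:geometry}.

\section{Lower Bound of BAI in Non-Stationary Linear Bandits}
Every successful algorithm, however adaptive, yields a single design under which no crowd is too tight.

\begin{theorem}\label{thm:lower}
For every $\X$ there is $M=M(\X)<\infty$ such that the following holds for all $\Delta>0$, $T\ge2$ and $0<\delta\le1/8$. Suppose an algorithm errs with probability at most $\delta$ on every instance with standard Gaussian noise, min-gap at least $\Delta$, and $\max_t\|\theta_t\|_2\le M\Delta$. Then there is $\lambda\in\triangle^+$ with
\begin{equation}\label{eq:lower}
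T\ge\frac{\log(k/\delta)}{66\,R_k(\lambda,\Delta)^2}\qquad\text{for all }2\le k\le N.
\end{equation}
In particular, $T\ge\frac1{132}\big(\Hc+\Hadj\log(1/\delta)\big)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The next proposition, proved in Appendix~\ref{app:examples}, shows what large crowds add.

\begin{proposition}\label{prop:spread}
Let $\X$ consist of $K\ge4$ unit vectors with pairwise inner products at most $1/2$ and $\frac1K\sum_xxx^\top=I/d$. Then $\Hadj\le4d/\Delta^2$, whereas for $\Delta\le\Delta_0(\X)$ and $\delta\le1/8$,
\[
T^*(\X,\Delta,\delta)=\Theta\Big(\frac{d\log(K/\delta)}{\Delta^2}\Big).
\]
The standard basis ($d\ge4$) is such a set, and for large $d$ there are such sets with $\log K=\Theta(d)$.
\end{proposition}

For the latter sets and constant $\delta$, the pairwise lower bound is $O(d/\Delta^2)$ and the true budget is $\Theta(d^2/\Delta^2)$.

\subsection{Proof Sketch of Theorem~\ref{thm:lower}}
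\paragraph{First step.}
Write a crowd as $m+v_1,\dots,m+v_k$. The adversary puts $v_i$ in the first half of the horizon and $m$ in the second. It also adds a widely spread random offset to the first half and cancels it in the second. The learner's first-half allocation is then nearly independent of $i$, so the crowd can be chosen to suit that allocation.

\paragraph{Second step.}
Given the offset, only the first half carries information about $i$. A KL bound gives the term $\log(1/\delta)$, and a truncated second-moment bound gives the term $\log k$. The truncation has to be controlled under instance $i$, and this is where the offset is needed.

\section{Nearly Matching Upper Bound}
Our algorithm samples from a fixed design and then shortens a list of candidates in stages. Each stage takes the length of the list to roughly its square root.

\subsection{The Crowd-Optimal Design}
Let $k_j=2^{2^j}$ for $j\ge0$, and let $J$ be the largest $j$ with $k_j\le N$. Define
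\begin{equation}
\Gamma(\lambda,\Delta):=\sum_{j=0}^J\frac{2^j}{R_{k_j}(\lambda,\Delta)^2},
\qquad
\Hs(\X,\Delta):=\inf_{\lambda\in\triangle^+}\Gamma(\lambda,\Delta).
\end{equation}
Thus $\Hs$ sums over the scales that $\Hc$ maximizes over. Appendix~\ref{app:geometry} shows that few scales matter.

\begin{lemma}\label{lem:scales}
For a universal constant $c$ and every $b\ge1$,
\[
\Hs\le c\,\Big(\Hc\log\big(2+\min\{d,\log N\}/b\big)+b\,\Hadj\Big).
\]
\end{lemma}

Take two designs that come within a factor of two of the infima defining $\Hadj$ and $\Hs$, and let $\lambda^*$ be their average. Then
\begin{equation}\label{eq:design}
R_2(\lambda^*,\Delta)^{-2}\le4\Hadj,\qquad\Gamma(\lambda^*,\Delta)\le4\Hs.
\end{equation}
By homogeneity, the same $\lambda^*$ works for every $\Delta$. In this section and Appendix~\ref{app:upper}, the symbols $A,\rho,R_k,\Gamma$ refer to $\lambda^*$.

\subsection{Crowd-Optimal Best-Arm Identification (Crowd-BAI)}
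The subroutine \textsf{Aggregate} receives finitely many nonempty closed convex sets $D_h\subseteq\B$, weights $w_h>0$ with $\sum_hw_h\le1$, and a block of $n\ge0$ arm--reward pairs. Let $\Pi_h$ be the $\|\cdot\|_A$-projection onto $D_h$, and let $\eta=1/24$. For each pair $(a,y)$ in turn, it computes
\begin{equation}\label{eq:forecast}
m\in\argmin_{m'\in\R^d}\sum_hw_h\dist_A(m',D_h)^2,\qquad u_h=\Pi_h(m)-m,
\end{equation}
taking the minimizer of least norm. It then updates
\begin{equation}\label{eq:update}
w_h\leftarrow w_h\exp\big(\eta\,(a^\top u_h)(y-a^\top m)-7\eta^2\|u_h\|_A^2\big).
\end{equation}
After the last update it computes $m$ once more, and it returns the average $\om$ of these $n+1$ forecasts.

Algorithm~\ref{alg} uses the quantities
\[
\ell=\Gamma R_2^2,\quad
n_j=\Big\lfloor\frac{T2^j}{4\Gamma R_{k_j}^2}\Big\rfloor,\quad
n_*=\Big\lfloor\frac T4\Big\rfloor,\quad
\gamma_q=2^q\sqrt{\frac\rho T},\quad
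D_{x,q}=\Cell_x(\gamma_q)\cap\B
\]
for $q=0,1,\dots$. None of them depends on $\Delta$. We have $\ell\ge1$ and $\sum_jn_j\le n_*$. Only finitely many $D_{x,q}$ are nonempty; if none is, the algorithm returns any arm.

\begin{algorithm}[htbp]
\caption{Crowd-BAI}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} budget $T$; arm set $\X$
\STATE Pull $x_1,\dots,x_T$ i.i.d.\ from $\lambda^*$
\STATE Draw a uniform permutation $\pi$ of $\{1,\dots,T\}$ and set $(a_i,y_i)\leftarrow(x_{\pi(i)},r_{\pi(i)})$
\STATE $S_q\leftarrow\{x\in\V:D_{x,q}\ne\emptyset\}$ for each $q$
\FOR{each $j\le J$ with $2^j\ge\ell$, in decreasing order}
\STATE $\om\leftarrow$ \textsf{Aggregate} on the next $n_j$ pairs, with weight $2^{-q-1}/|S_q|$ on $D_{x,q}$ for all $q$ and $x\in S_q$
\STATE In each $S_q$, keep the $k_j-1$ arms with smallest $\dist_A(\om,D_{x,q})$, or all if there are fewer
\ENDFOR
\STATE $\widetilde x\leftarrow\argmax_{x\in\V}x^\top A^{-1}\sum_{i\le n_*}a_iy_i$
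\STATE $\om\leftarrow$ \textsf{Aggregate} on pairs $n_*+1,\dots,2n_*$, using the nonempty sets $D_{x,q}$ with $x\in S_q\cup\{\widetilde x\}$ and the weights $2^{-q-2}\big(\mathbf 1\{x\in S_q\}/|S_q|+\mathbf 1\{x=\widetilde x\}\big)$
\STATE \textbf{return} $\widehat x=\argmax_{x\in\X}x^\top\om$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Error probability of \textsf{Crowd-BAI}]\label{thm:upper}
Let $\kappa=4\cdot10^5$. On every bounded instance with min-gap at least $\Delta>0$, and for every $T$,
\begin{equation}\label{eq:upper1}
\P(\widehat x\ne x_*)\le3\,|\I^{x_*}|\exp\Big(-\frac{T}{\kappa\,\Hadj(\X,\Delta)}\Big).
\end{equation}
If $T\ge\kappa\,\Hs(\X,\Delta)$, then moreover
\begin{equation}\label{eq:upper2}
\P(\widehat x\ne x_*)\le\exp\Big(-\frac{T}{\kappa\,\Hadj(\X,\Delta)}\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Our numerical constants are unoptimized and are worse than those of \citet{mz}. The improvement is in the dependence on $\X$, and it cannot be obtained by a sharper analysis of their algorithm.

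\begin{proposition}\label{prop:pyramid}
For each $d\ge3$ there is an arm set in the unit ball of $\R^d$ such that, for all $0<\Delta\le1/\sqrt2$:
\begin{enumerate}
\item[(i)] $\Hadj\le\Hs=O(d/\Delta^2)$. Hence \textsf{Crowd-BAI} reaches any fixed error probability with budget $O(d/\Delta^2)$.
\item[(ii)] Consider any rule that chooses a spanning sequence of arms without looking at the rewards and returns the best arm for the least-squares estimate, such as \textsf{Adjacent-BAI}. If $T<(d-1)^2/(32\Delta^2)$, it errs with probability at least $3/32$ on a stationary instance with $\|\theta\|_2\le1$ and min-gap $\Delta$.
\end{enumerate}
\end{proposition}

The arm set is a pyramid over a fine net of a sphere; see Appendix~\ref{app:examples}.

\subsection{Proof Sketch of Theorem~\ref{thm:upper}}
\paragraph{First step.}
Let $\F_i=\sigma(\pi(s),a_s,y_s:s\le i)$, and let $\mu_i=\E[\theta_{\pi(i)}\mid\F_{i-1}]\in\B$ be the mean of the parameters not yet processed. The main tool is a dimension-free guarantee for \textsf{Aggregate}.

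\begin{lemma}[Aggregation of convex sets]\label{lem:aggregate}
Run \textsf{Aggregate} on $n$ consecutive pairs $(a_i,y_i)$. Suppose that the sets, the initial weights, and a distinguished set $D$ with initial weight $w$ are determined before the block starts. For every $b>0$, the following holds with conditional probability at least $1-2e^{-b}$: if $\mu_i\in D$ for all $i$ in the block, then
\[
(n+1)\dist_A(\om,D)^2\le48\big(\log(1/w)+2b\big)+4.
\]
\end{lemma}

The point $\om$ may be far from $\otheta$. It only has to be near the correct cell.

\paragraph{Second step.}
With high probability, every $\mu_i$ that we use lies in $\Cell_{x_*}(\Delta/2)$. Given fewer than $k^2$ candidates, Lemma~\ref{lem:aggregate} needs about $R_k^{-2}\log k$ samples to come within a fraction of $R_k$ of the correct cell. Fewer than $k$ cells can be that close, so the list can be cut below $k$. The total cost of these stages is of order $\Gamma$.

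\section{Future Work}
We do not know whether the factor $L$ in Theorem~\ref{thm:main} can be removed for every arm set. Our bounds match up to constants whenever $\Hs=O(\Hc)$, as in both propositions. A second question is the minimax budget for gaps above $\Delta_0(\X)$, where boundedness leaves the adversary too little room for our construction. Finally, each step of \textsf{Aggregate} is a convex program, but we give no efficient method for computing the radii $R_k$ or the design $\lambda^*$.

\appendix

\section{Lower Bound on the Budget}\label{app:lower}
\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{A finite family of crowds.}
Let $\Lambda\subset\triangle^+$ be the finite set of designs proportional to a vector of positive integers with sum at most $2K$. For any design $\nu$, the integers $\lfloor K\nu_x\rfloor+1$ give a design $\lambda\in\Lambda$ with $\lambda\ge\nu/2$, and hence $A(\nu)\preceq2A(\lambda)$.

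For each $\lambda\in\Lambda$ and $2\le k\le N$, fix distinct $z_1,\dots,z_k\in\V$ and vectors $m,v_1,\dots,v_k$ with
\begin{equation}\label{eq:crowd}
m+v_i\in\Cell_{z_i}(\Delta),\qquad\|v_i\|_{A(\lambda)}\le R_k(\lambda,\Delta).
\end{equation}
Make these choices for $\Delta=1$ and scale them. There are finitely many such vectors, so all have $\ell_1$-norm at most $M_0\Delta$ for some $M_0=M_0(\X)$. Let $\xi$ be uniform on $[-12M_0\Delta,12M_0\Delta]^d$. Put $n=\lfloor T/2\rfloor$, so that $T/n\le3$. For each of the vectors $v_i$,
\begin{equation}\label{eq:tv}
\mathrm{TV}\Big(\xi,\ \xi+\frac Tnv_i\Big)\le\frac{3\|v_i\|_1}{24M_0\Delta}\le\frac18.
\end{equation}

\paragraph{The instances.}
Run the algorithm for $n$ rounds with $\theta_t=\xi$. Let $\nu$ be the expected empirical distribution of its pulls, where the expectation includes $\xi$. Choose $\lambda\in\Lambda$ with $A(\nu)\preceq2A(\lambda)$. We prove \eqref{eq:lower} for this $\lambda$.

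Fix $k$, take the crowd \eqref{eq:crowd} for $(\lambda,k)$, and set $v_0=0$. For $i=0,\dots,k$, let $\P_i$ be the joint law of $\xi$, the history and the output when the noise is standard Gaussian and
\[
\theta_t=\xi+\frac Tnv_i\quad(t\le n),\qquad\theta_t=\frac{Tm-n\xi}{T-n}\quad(t>n).
\]
For every value of $\xi$ we have $\otheta=m+v_i$ and $\|\theta_t\|_2\le M\Delta$, where $M=(12\sqrt d+3)M_0$. Therefore $\P_i(\widehat x\ne z_i)\le\delta$ for $i\ge1$.

Fix $i\ge1$ with $\P_0(\widehat x=z_i)\le1/k$. Put $s_t=\frac Tnx_t^\top v_i$ and $W=\sum_{t\le n}s_t^2$. Then
\begin{equation}\label{eq:EW}
\E_0W=\frac{T^2}n\,v_i^\top A(\nu)v_i\le6TR_k(\lambda,\Delta)^2.
\end{equation}
The likelihood ratio is
\[
Z:=\frac{d\P_i}{d\P_0}=\exp\Big(\sum_{t\le n}s_t(r_t-x_t^\top\xi)-\frac W2\Big).
\]
Under $\P_0$, each $r_t-x_t^\top\xi$ with $t\le n$ is standard Gaussian given $\xi$, the past and $x_t$. Hence $\mathrm{KL}(\P_0,\P_i)=\E_0W/2$ and $\E_0[Z^2e^{-W}]=1$.

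\paragraph{The confidence term.}
The event $\{\widehat x\ne z_i\}$ has probability at least $1/2$ under $\P_0$ and at most $\delta$ under $\P_i$. By data processing, $\mathrm{KL}(\P_0,\P_i)\ge\frac12\log\frac1\delta-\log2$. Since $\delta\le1/8$,
\begin{equation}\label{eq:conf}
\E_0W\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta\ge\log2.
\end{equation}

\paragraph{The crowding term.}
We claim that $\E_0W\ge\frac18\log k$. For $k<16$ this follows from \eqref{eq:conf}. For $k\ge16$, put $b=\frac12\log k$. By Cauchy--Schwarz,
\[
\P_i(\widehat x=z_i,\ W\le b)\le\sqrt{\P_0(\widehat x=z_i)\,\E_0[Z^2\mathbf 1\{W\le b\}]}\le\sqrt{e^b/k}\le\frac12.
\]
Thus $\P_i(W>b)\ge3/8$. The variable $W$ is a function of the first $n$ pulls. Under $\P_0$ and $\P_i$, these pulls are generated from the first-phase parameter by the same Markov kernel. So \eqref{eq:tv} gives $\P_0(W>b)\ge1/4$, and $\E_0W\ge b/4$ as claimed.

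The claim, \eqref{eq:conf} and \eqref{eq:EW} give $\log(k/\delta)\le11\,\E_0W\le66\,TR_k(\lambda,\Delta)^2$, which is \eqref{eq:lower}. Maximizing over $k$ gives $66T\ge\Hc$, and taking $k=2$ gives $66T\ge\Hadj\log(1/\delta)$. Adding these finishes the proof.\qed

\section{Error Probability of Algorithm~\ref{alg}}\label{app:upper}
\subsection{Proof of Theorem~\ref{thm:upper}}
Write $R_k=R_k(\lambda^*,\Delta)$ and $\tau=TR_2^2$. By \eqref{eq:design}, it suffices to bound the error probability by $3|\I^{x_*}|e^{-\tau/10^5}$ in general, and by $e^{-\tau/10^5}$ when $T\ge10^5\Gamma$. If $\tau<10^5$, the first bound exceeds $1$, and $T<10^5\Gamma$ because $\Gamma\ge R_2^{-2}$. So assume $\tau\ge10^5$.

For $z\in\I^{x_*}$ we have $\Delta\le(x_*-z)^\top\otheta\le\sqrt\rho\,\|\otheta\|_A\le\sqrt\rho$. Hence
\begin{equation}\label{eq:R2}
R_2\le1.
\end{equation}
In particular $T\ge10^5$ and $n_*\ge T/5$.

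\paragraph{Step 1: the unprocessed parameters stay in the cell.}
We have $\mu_1=\otheta$ and $\mu_{i+1}-\mu_i=(\mu_i-\theta_{\pi(i)})/(T-i)$. For $i<2n_*$ these are martingale differences of $A$-norm at most $4/T$, and the squares of these bounds sum to at most $8/T$.

We use Theorem 3.5 of \citet{pinelis}: if a Hilbert-space martingale starts at $0$ and its increments have norms at most $\beta_1,\beta_2,\dots$, then its norm ever reaches $s$ with probability at most $2\exp(-s^2/(2\sum_i\beta_i^2))$. It follows that
\[
\mathcal E:=\{\|\mu_i-\otheta\|_A\le R_2/2\text{ for all }i\le2n_*\}
\]
fails with probability at most $2e^{-\tau/64}$. On $\mathcal E$, Lemma~\ref{lem:geometry}(ii) gives $\mu_i\in\Cell_{x_*}(\Delta/2)$ for $i\le2n_*$.

Since $\Delta/\gamma_0=\sqrt\tau$, there is $q\ge0$ with $\Delta/4<\gamma_q\le\Delta/2$, and it satisfies $2^{q+1}\le\sqrt\tau$. Fix this $q$ and let $D=D_{x_*,q}$. Then $\otheta\in D$, so initially $x_*\in S_q$. On $\mathcal E$ we have $\mu_i\in D$ for all $i\le2n_*$. Also,
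\begin{equation}\label{eq:level}
R_k/4<R_k(\lambda^*,\gamma_q)\qquad\text{for all }k.
\end{equation}

\paragraph{Step 2: one call of \textsf{Aggregate}.}
Consider a call on $n$ pairs in which $D$ has initial weight $w$. Suppose that, for some $k$ and some $\sigma\ge\tau$,
\begin{equation}\label{eq:call}
n+1\ge\frac{\sigma}{4R_k^2},\qquad\log\frac1w\le\log(2\sqrt\tau)+\frac{2\sigma}{10^5}.
\end{equation}
We have
\[
48\Big(\log(2\sqrt\sigma)+\frac{2\sigma}{10^5}+\frac{2\sigma}{10^4}\Big)+4\le\frac\sigma{64}.
\]
Indeed, at $\sigma=10^5$ the left side is below $1400$, and its ratio to $\sigma$ decreases thereafter. Apply Lemma~\ref{lem:aggregate} with $b=\sigma/10^4$. On $\mathcal E$, outside an event of probability $2e^{-\sigma/10^4}$, we get $\dist_A(\om,D)\le R_k/4$. By \eqref{eq:level},
\begin{equation}\label{eq:close}
\dist_A(\om,D)<R_k(\lambda^*,\gamma_q).
\end{equation}

The last call satisfies the first condition in \eqref{eq:call} with $k=2$ and $\sigma=\tau$. For $k=2$, \eqref{eq:close} and Lemma~\ref{lem:geometry}(ii) make $x_*$ the unique best arm for $\om$. It remains to check the condition on $w$ for the last call. Steps 3 and 4 do this in two different ways.

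\paragraph{Step 3: proof of \eqref{eq:upper2}.}
Assume $T\ge10^5\Gamma$. For an executed stage $j$, put $\sigma_j=T2^j/\Gamma$. Then $\sigma_j\ge T\ell/\Gamma=\tau$ and $2^j\le\sigma_j/10^5$. At the start of the stage $|S_q|<k_{j+1}$, either because $j=J$ or because stage $j+1$ has just ended. So if $x_*$ is still in $S_q$, the weight of $D$ satisfies
\[
\log(1/w)\le\log\sqrt\tau+2^{j+1}\log2.
\]
Hence \eqref{eq:call} holds with $k=k_j$ and $\sigma=\sigma_j$. When \eqref{eq:close} holds, fewer than $k_j$ of the sets $D_{x,q}$, counting $D$ itself, are within distance $\dist_A(\om,D)$ of $\om$. Thus $x_*$ is kept, however ties are broken. The $\sigma_j$ double with $j$, so the exceptional events of all stages have total probability at most $3e^{-\tau/10^4}$.

Let $j_0$ be the least $j\ge0$ with $2^j\ge\ell$. After the loop $|S_q|<k_{j_0}$. This also holds if $j_0>J$ and no stage is executed, because then $N<k_{j_0}$. Hence $\log|S_q|\le2\ell\le2\tau/10^5$. If $x_*$ has survived, its weight in the last call is at least $2^{-q-2}/|S_q|$, which satisfies \eqref{eq:call} with $\sigma=\tau$. Altogether,
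\[
\P(\widehat x\ne x_*)\le2e^{-\tau/64}+3e^{-\tau/10^4}+2e^{-\tau/10^4}\le e^{-\tau/10^5}.
\]

\paragraph{Step 4: proof of \eqref{eq:upper1}.}
If $\widetilde x=x_*$, the weight of $D$ in the last call is at least $2^{-q-2}$, which again satisfies \eqref{eq:call}. We bound $\P(\{\widetilde x\ne x_*\}\cap\mathcal E)$.

For $x\in\X$, use \eqref{eq:cone} to write $x_*-x=\sum_{z\in\I^{x_*}}\alpha_z(x_*-z)$ with $\alpha_z\ge0$. Pairing with $\otheta$ gives $\Delta\sum_z\alpha_z\le2$, so $\|x_*-x\|_{A^{-1}}\le2/R_2$. The mean $\overline x=\sum_x\lambda^*_xx$ satisfies $\overline x\,\overline x^\top\preceq A$, so $\|\overline x\|_{A^{-1}}\le1$. With \eqref{eq:R2}, every arm satisfies $\|x\|_{A^{-1}}\le4/R_2+1\le5/R_2$.

For $z\in\I^{x_*}$, define
\[
u_z=\frac{R_2}5\cdot\frac{A^{-1}(x_*-z)}{\|x_*-z\|_{A^{-1}}},\qquad G_z=\sum_{i\le n_*}(a_i^\top u_z)y_i.
\]
Then $u_z\in\B$ and $\|u_z\|_A=R_2/5$. On $\mathcal E$ we have $\langle u_z,\mu_i\rangle_A\ge R_2^2/10$. Apply \eqref{eq:super} below with $m_i=0$ and $u_i=u_z$. Markov's inequality gives
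\[
\P(\{G_z\le0\}\cap\mathcal E)\le\exp\Big(-n_*R_2^2\Big(\frac\eta{10}-\frac{\eta^2}5\Big)\Big)\le e^{-\tau/10^4}.
\]
If $G_z>0$ for all $z\in\I^{x_*}$, then $\widetilde x=x_*$ by Lemma~\ref{lem:geometry}(i). Therefore
\[
\P(\widehat x\ne x_*)\le(|\I^{x_*}|+4)\,e^{-\tau/10^4}\le3|\I^{x_*}|\,e^{-\tau/10^5},
\]
which completes the proof.\qed

\subsection{Technical Lemmas for Theorem~\ref{thm:upper}}
\begin{lemma}\label{lem:mgf}
Let $m_i\in\B$ and $u_i\in2\B$ be $\F_{i-1}$-measurable. Put $g_i=(a_i^\top u_i)(y_i-a_i^\top m_i)$ and $c_i=\langle u_i,\mu_i-m_i\rangle_A$. For $|s|\le\eta$,
\[
\E[e^{sg_i}\mid\F_{i-1}]\le1+sc_i+5s^2\|u_i\|_A^2.
\]
Consequently, for any block of consecutive indices, conditionally on its past,
\begin{equation}\label{eq:super}
\E\exp\Big(\sum_i\big(-\eta g_i+\eta c_i-5\eta^2\|u_i\|_A^2\big)\Big)\le1.
\end{equation}
\end{lemma}
\begin{proof}
The pairs $(x_t,\epsilon_t)$ are independent of each other and of $\pi$. So given $\F_{i-1}$ and $\pi(i)$, the arm $a_i$ has law $\lambda^*$, and the noise $\epsilon_{\pi(i)}$ is independent of it and $1$-sub-Gaussian. Let $\alpha=a_i^\top u_i$ and $\beta=a_i^\top(\theta_{\pi(i)}-m_i)$, both of which lie in $[-2,2]$. Integrating out the noise bounds the expectation of $e^{sg_i}$ by that of $e^\zeta$, where $\zeta=s\alpha\beta+s^2\alpha^2/2$. Since $|\zeta|\le(2+\eta)|s\alpha|\le1$,
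\[
e^\zeta\le1+\zeta+\zeta^2\le1+s\alpha\beta+5s^2\alpha^2.
\]
Now use $\E[\alpha\beta\mid\F_{i-1}]=c_i$ and $\E[\alpha^2\mid\F_{i-1}]=\|u_i\|_A^2$. For \eqref{eq:super}, take $s=-\eta$, use $1+t\le e^t$, and iterate.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:aggregate}}
The objective in \eqref{eq:forecast} is convex, coercive and differentiable, with gradient $-2A\sum_hw_hu_h$. So a minimizer exists and satisfies
\begin{equation}\label{eq:balance}
\sum_hw_hu_h=0.
\end{equation}
In particular, $m$ is a convex combination of the points $\Pi_h(m)$. Thus $m\in\B$ and $u_h\in2\B$, and Lemma~\ref{lem:mgf} applies.

Consider the update that uses pair $i$, and let $c_h=\langle u_h,\mu_i-m\rangle_A\in[-4,4]$. Since $1+\eta c_h\ge5/6$,
\[
1+\eta c_h+5\eta^2\|u_h\|_A^2\le(1+\eta c_h)\,e^{7\eta^2\|u_h\|_A^2}.
\]
By Lemma~\ref{lem:mgf}, the conditional expectation of the total weight after the update \eqref{eq:update} is at most $\sum_hw_h(1+\eta c_h)$. By \eqref{eq:balance}, this equals $\sum_hw_h$. So the total weight is a supermartingale that starts at a value at most $1$.

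Now let $m_i$ be the forecast for pair $i$, and let $u_i,g_i,c_i$ be the quantities belonging to $D$. Summing over the block, put $G=\sum_ig_i$, $C=\sum_ic_i$ and $U=\sum_i\|u_i\|_A^2$. The final weight of $D$ is $w\exp(\eta G-7\eta^2U)$, and it is at most the final total weight. Apply Markov's inequality to that total and to \eqref{eq:super}. With conditional probability at least $1-2e^{-b}$,
\[
\eta G-7\eta^2U\le\log(1/w)+b\qquad\text{and}\qquad-\eta G+\eta C-5\eta^2U\le b.
\]
If $\mu_i\in D$, the projection inequality $\langle u_i,\mu_i-(m_i+u_i)\rangle_A\ge0$ gives $c_i\ge\|u_i\|_A^2$. If this holds throughout the block, then $C\ge U$. Adding the two inequalities and using $\eta-12\eta^2=1/48$ gives
\[
U\le48\big(\log(1/w)+2b\big).
\]
Finally, $\|u_i\|_A=\dist_A(m_i,D)$, and the extra forecast has squared distance at most $4$ from $D$. Convexity of $\dist_A(\cdot,D)^2$ gives $(n+1)\dist_A(\om,D)^2\le U+4$.\qed

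\section{Crowding Radii and the Minimax Budget}\label{app:geometry}
\subsection{Proof of Lemma~\ref{lem:geometry}}
Write $A=A(\lambda)$ and $\rho=\rho(\lambda)$. The proof uses only that $A$ is positive definite.

(i) By \eqref{eq:cone}, $x$ is strictly better under $\theta$ than every other vertex. Let $y$ be a best vertex in $\V\setminus\{x\}$. By \eqref{eq:cone} at $y$, some neighbor of $y$ is strictly better than $y$, and this neighbor can only be $x$. So $y\in\I^x$ and $(x-y)^\top\theta\ge\Delta$.

(ii) Put $R=\Delta/\sqrt\rho$. If $\theta\in\Cell_x(\Delta)$ and $\|\theta'-\theta\|_A\le sR$, then Cauchy--Schwarz gives $(x-z)^\top\theta'\ge(1-s)\Delta$ for $z\in\I^x$. For $s<1$, part (i) gives $\theta'\in\Cell_x((1-s)\Delta)$. Hence no point is at distance less than $R$ from two cells, and $R_2\ge R$.

For the reverse inequality, take $(x,x')\in\I$ attaining $\rho$, and take $w$ whose maximizers over $\V$ are exactly $x$ and $x'$. The vector $v=\Delta A^{-1}(x-x')/\rho$ satisfies $\|v\|_A=R$ and $(x-x')^\top v=\Delta$. For large $\alpha$ we have $\alpha w+v\in\Cell_x(\Delta)$ and $\alpha w-v\in\Cell_{x'}(\Delta)$.

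(iii) Points in different cells are at distance at least $2R_2$. So $k$ disjoint open balls of radius $R_2$ fit in a ball of radius $R_k+R_2$. Comparing volumes gives $k\le(1+R_k/R_2)^d$.\qed

\subsection{Proof of Lemma~\ref{lem:scales}}
Averaging two nearly optimal designs gives $\lambda$ with $R_2^{-2}\le4\Hadj$ and $R_k^{-2}\log k\le4\Hc$ for all $k$. We split the sum $\Gamma(\lambda,\Delta)$ into three parts.

The terms with $2^j<b$ sum to at most $2b/R_2^2$.

If $2^j\ge d$, Lemma~\ref{lem:geometry}(iii) gives $R_{k_j}\ge(2^{2^j/d}-1)R_2\ge(2^j/d)R_2$. The $j$th term is then at most $d^2/(2^jR_2^2)$. So the terms with $2^j\ge\max\{d,d^2/b\}$ also sum to at most $2b/R_2^2$.

If $b\ge d$, no terms remain. Otherwise the remaining indices satisfy
\[
1\le2^j/b\le\min\{(d/b)^2,\ (\log_2N)/b\}.
\]
There are $O(\log(2+\min\{d,\log N\}/b))$ of them, and each term is at most $4\Hc/\log2$.\qed

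\subsection{Proof of Theorem~\ref{thm:main}}
Take $M$ from Theorem~\ref{thm:lower} and let $\Delta_0=1/(M\max\{1,\max_x\|x\|_2\})$. For $\Delta\le\Delta_0$, the instances in that theorem are bounded, which gives the lower bound. They also satisfy $\|\theta_t\|_2\le1$, so the result holds for the class of \citet{mz} as well.

By \eqref{eq:upper2}, any integer $T\ge\kappa\max\{\Hs,\Hadj\log(1/\delta)\}$ suffices. Rounding costs only a constant factor, because $\Hadj\ge1/4$ by \eqref{eq:design} and \eqref{eq:R2}. Lemma~\ref{lem:scales} with $b=\log(1/\delta)$ gives the upper bound.\qed

\section{Proofs of Propositions~\ref{prop:spread} and~\ref{prop:pyramid}}\label{app:examples}
\subsection{Proof of Proposition~\ref{prop:spread}}
The uniform design has $\rho\le4d$. Hence $\Hadj\le4d/\Delta^2$. Since $\sum_{j\le J}2^j\le2\log_2K$, also $\Hs\le8d\log_2K/\Delta^2$. Theorem~\ref{thm:upper} gives the upper bound on $T^*$.

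Every arm is a vertex, and $2\Delta x\in\Cell_x(\Delta)$. For any $\lambda\in\triangle^+$, the average of $\|x\|_{A(\lambda)}^2$ over $\X$ is $\mathrm{tr}(A(\lambda))/d=1/d$. So at least $k=\lceil K/2\rceil\ge\sqrt K$ arms have $\|x\|^2_{A(\lambda)}\le2/d$. A ball centered at the origin then shows that $R_k^2\le8\Delta^2/d$, and \eqref{eq:lower} gives the lower bound.

For the last claim, take the union of $\lfloor e^{d/16}/d\rfloor$ independent, uniformly random orthonormal bases. It satisfies $\frac1K\sum_xxx^\top=I/d$. Two independent uniform unit vectors have inner product above $1/2$ with probability at most $e^{-d/8}$ \citep[Lemma 2.2]{ball}. There are at most $e^{d/8}/2$ pairs, so with probability at least $1/2$ no pair does.\qed

\subsection{Proof of Proposition~\ref{prop:pyramid}}
Let $\mathcal N$ be a maximal $(1/d)$-separated subset of the unit sphere of $\R^{d-1}$ that contains all signed coordinate vectors. Every unit vector is within $1/d$ of $\mathcal N$. Put
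\[
\X=\{0\}\cup\{(1,y)/\sqrt2:y\in\mathcal N\}.
\]
All arms are vertices, and a volume bound gives $N\le(3d)^d$. For $v\in\R^d$, write $v=(v_1,v_\perp)$.

(i) The uniform design on the arms $(1,\pm e_i)/\sqrt2$ has $A\succeq I/(2d)$. So $R_2^2\ge\Delta^2/(8d)$.

The endpoints of an edge of $\mathrm{conv}(\mathcal N)$ are both nearest points of $\mathcal N$ to a unit vector that exposes the edge. So every such edge has length at most $2/d$. Apply Lemma~\ref{lem:geometry}(ii) to $\mathcal N$ with the Euclidean norm. It shows that a Euclidean ball meeting two $\Delta$-cells of $\mathcal N$ has radius at least $\Delta d/2$.

If $\theta$ lies in the cell of $(1,y)/\sqrt2$, then $\theta_\perp$ lies in the $\Delta$-cell of $y$ for $\mathcal N$. An $A$-ball of radius $R_3$ that meets three cells of $\X$ meets two cells of this form. It is contained in a Euclidean ball of radius $\sqrt{2d}\,R_3$. Hence $R_3^2\ge\Delta^2d/8$, and
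\[
\Hadj\le\Hs\le\frac1{R_2^2}+\frac{2\log_2N}{R_3^2}\le\frac{8d+16\log_2(3d)}{\Delta^2}.
\]

(ii) Let $\theta_t=(-\sqrt2\Delta,0)$ for all $t$, with standard Gaussian noise. The best arm is $0$ and the min-gap is $\Delta$. Condition on the pulls and let $V=\sum_tx_tx_t^\top$. The least-squares error $\xi$ is centered Gaussian with covariance $V^{-1}$. Since $(V^{-1})_{ii}\ge1/V_{ii}$ and $\mathrm{tr}\,V\le T$,
\[
\E\|\xi_\perp\|_2^2\ge(d-1)^2/T>32\Delta^2.
\]
A centered Gaussian vector satisfies $\E\|\xi_\perp\|_2^4\le3(\E\|\xi_\perp\|_2^2)^2$. So the Paley--Zygmund inequality gives $\P(\|\xi_\perp\|_2^2>8\Delta^2)\ge3/16$. By the symmetry $\xi\mapsto-\xi$, this event and $\{\xi_1\ge0\}$ occur together with probability at least $3/32$. In that case
\[
-\sqrt2\Delta+\xi_1+\max_{y\in\mathcal N}y^\top\xi_\perp\ge-\sqrt2\Delta+\tfrac12\|\xi_\perp\|_2>0,
\]
so the least-squares estimate strictly prefers some other arm to $0$.\qed

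\end{document}
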